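# Complexity and Approximation Thresholds for Dynamic Recoverable Robust Timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timetable on a directed acyclic graph is recoverable robust if any σ bounded delays can be handled by postponing at most Δ events. Cicerone, Di Stefano, Schachtebeck and Schöbel showed that finding a cheapest such timetable is NP-hard for σ = 1 and every fixed Δ ≥ 3. We determine the complexity for all fixed σ ≥ 1 and Δ ≥ 0: the problem is polynomially solvable if Δ ≤ σ, and strongly NP-hard and APX-hard otherwise.

We also give a Δ-approximation for σ = 1 and Δ ≥ 1, and a max{q, 5}-approximation for all fixed σ and Δ, where q = ⌊Δ/σ⌋. Approximation within q − ε is NP-hard for q ≥ 4, and for q ∈ {2, 3} under the Unique Games Conjecture, a proof of which was recently announced. Hence the approximation threshold is exactly q whenever Δ ≥ 5σ. For a single delay it is exactly Δ, with the conjecture used only for Δ ∈ {2, 3}.

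**Key words:** Recoverable robustness, timetabling, delay management, computational complexity, approximation algorithms.

## 1 Introduction

A timetable is fixed long before anyone knows which activities will run late. The planner can protect it with slack times, and the operator can repair it by postponing events. Slack is paid for even when nothing goes wrong, while only a limited amount of repair is possible during operations.

*Recoverable robustness*, due to Liebchen, Lübbecke, Möhring and Stiller [12], treats these two decisions together. Cicerone, Di Stefano, Schachtebeck and Schöbel [4, 5] extended it to sequences of disturbances. In their timetabling application, up to σ activities are delayed by at most α each, and the repaired timetable may differ from the planned one in at most Δ events. Theorem 1 of [4] states that deciding whether a robust timetable within a given cost exists is NP-complete for σ = 1 and every fixed Δ ≥ 3. On general networks, the algorithms of [4] give every activity a slack of at least α. They lose a factor of up to 1 + α/L_min, where L_min is the shortest duration, and this factor can be arbitrarily large.

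Further NP-hardness results for one delay, and optimal algorithms for special cases, appear in [3]. A version on trees is NP-hard but has a pseudo-polynomial algorithm [6]. Anchor-robust scheduling [2] is related, but it protects one set of jobs in all scenarios, whereas here the postponed events may depend on the scenario. To our knowledge, earlier work neither classifies the pairs (σ, Δ) nor gives an approximation guarantee independent of α/L_min on general networks.

In this paper we do both. Let σ ≥ 1 and Δ ≥ 0 be fixed, and put q = ⌊Δ/σ⌋. The following results hold for both objective functions of [4].

- If Δ > σ, the problem is strongly NP-hard and APX-hard (Theorem 1). This includes σ = 1, Δ = 2. If Δ ≤ σ, it is polynomially solvable (Theorem 3).
- Approximation within q − ε is NP-hard for q ≥ 4. The same holds for q ∈ {2, 3} under the Unique Games Conjecture (Theorem 2).
- For σ = 1 and Δ ≥ 1 there is a Δ-approximation, even if Δ is part of the input (Theorem 4). For every fixed pair (σ, Δ) there is a max{q, 5}-approximation (Theorem 5).

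The approximation algorithms solve a linear relaxation and stretch its solution. Stretching is already used in [4], and our analysis for one delay follows Hochbaum's rounding for vertex cover [9]. The main difficulty is to obtain the factor ⌊Δ/σ⌋ for several delays, since delays in distant parts of the network share one recovery budget.

Section 2 presents the model, Section 3 settles its complexity, and Section 4 contains the approximation algorithms. Section 5 lists the remaining questions.

## 2 The model

### 2.1 Notation and definitions

We use the limited-events model of [4]. Let G = (V, A) be a directed acyclic graph (DAG) in which every node is reachable from a node v₁. Nodes are called *events* and arcs are called *activities*. Each arc a has a minimal duration L_a > 0. All input numbers are rational. We fix a topological order of V, and the words "first" and "last", applied to a set of events, refer to this order.

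A *timetable* is a map π: V → ℝ≥0 for which all *slack times*

$$s_a=\pi_v-\pi_u-L_a,\qquad a=(u,v)\in A,$$

are nonnegative. For a path P, we write |P|, L(P) and s(P) for its number of arcs, total duration and total slack. The cost of π is one of

$$\text{(P1)}\quad f(\pi)=\sum_{a=(u,v)\in A}w_a(\pi_v-\pi_u),\qquad\qquad \text{(P2)}\quad f(\pi)=\sum_{v\in V}w_v\pi_v,$$

with nonnegative weights.

Suppose that the duration of each arc in D ⊆ A grows by α > 0. No event may take place earlier than planned. The earliest feasible repair postpones an event y by

$$\delta_D(y)=\max\{\alpha|P\cap D|-s(P): P\text{ is a path ending in }y\},$$

where the empty path is allowed. We say that D *affects* y if δ_D(y) > 0, and write Aff(D) for the set of affected events. Every repair must postpone these events, and fewer or smaller delays affect no additional ones. Robustness against σ successive modifications in the sense of [4] therefore takes the following form.

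**Definition 1.** A timetable is *robust* if |Aff(D)| ≤ Δ for every D ⊆ A with |D| ≤ σ.

> **MRS(σ, Δ) Problem**
>
> GIVEN: A DAG G, durations L, weights w for (P1) or (P2), and α > 0.
>
> PROBLEM: Find a robust timetable of minimum cost.

The problem MRS of [4] is the decision version of MRS(1, Δ) with objective (P2). A *ρ-approximation* is a polynomial-time algorithm that returns a robust timetable of cost at most ρ times the minimum.

### 2.2 Propagation of delays

Fix π and D. For every affected event v, choose an arc a = (u, v) with

$$\delta_D(v)=\delta_D(u)+\alpha|\{a\}\cap D|-s_a,$$

and call it the *critical arc* of v. Following critical arcs backwards from an affected event y until an unaffected event is reached gives the *critical chain* P of y. The heads of all arcs of P are affected, the first arc of P lies in D, and δ_D(y) = α|P ∩ D| − s(P). In particular, the critical arcs that belong to D already affect all of Aff(D).

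The next lemma is analogous to the description of anchored jobs by path inequalities in anchor-robust scheduling [2].

**Lemma 1.** *Let W ⊆ V and D ⊆ A. Then Aff(D) ⊆ W if and only if s(P) ≥ α|P ∩ D| for every path P that ends outside W and has all its inner events in W.*

*Proof.* If such an inequality fails, the last event of P is affected. Conversely, if Aff(D) ⊄ W, the critical chain of the first affected event outside W violates one of the inequalities. □

For bounded |W|, these are polynomially many linear inequalities in π. The lemma also shows that the robust timetables form a finite union of polyhedra. This union contains every timetable with all slacks at least α, and f ≥ 0 on it, so an optimum exists.

**Definition 2.** A *delay tree* T is an out-tree in G whose root u has exactly one outgoing tree arc a₀, together with a set D_T ∋ a₀ of tree arcs, its *delays*. We write V(T) for its set of events other than u. For y ∈ V(T), let P_y be the tree path from u to y, and put

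$$k_y=|P_y\cap D_T|\ge1,\qquad r_y(\pi)=\frac{s(P_y)}{\alpha k_y}.$$

The tree is *active* in π if r_y(π) < 1 for all y ∈ V(T).

**Lemma 2.** *If π is not robust, there are active delay trees with pairwise disjoint sets V(T), such that these sets contain Δ + 1 events in total and the trees have at most σ delays in total.*

*Proof.* Choose D with |D| ≤ σ and |Aff(D)| > Δ, and let W consist of the first Δ + 1 affected events. The critical arc of an event of W has its tail either in W or at an unaffected event. Each arc of the second kind belongs to D and starts a tree. The arcs of the first kind extend these trees.

Let the delays of each tree be its arcs in D. The trees share no arcs, so they have at most σ delays. Each P_y is a critical chain, and hence αk_y − s(P_y) = δ_D(y) > 0. □

**Lemma 3.** *Let π be a timetable and ρ ≥ 1. Then ρπ is a timetable of cost ρf(π), and each of its slack times is at least ρ times the corresponding slack time of π.*

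*Proof.* The cost is linear, and the new slack of a is ρs_a + (ρ − 1)L_a. □

## 3 The complexity of computing optimal robust timetables

### 3.1 Hardness for Δ > σ

We reduce from vertex cover in an m-uniform hypergraph (Y, E) with E ≠ ∅ and positive integer vertex weights ω. Let Ω = ω(Y), and let τ be the minimum weight of a cover. We use one construction with two settings of its parameters.

- **Setting I** (for q ≥ 2): m = q, ℓ = 1, b₁ = Δ − (σ − 1)q, and b₂ = … = b_{σ−1} = q.
- **Setting II** (for Δ > σ): m = Δ − σ + 1, ℓ = σ, and b₁ = … = b_{σ−1} = 1.

For σ = 1 there are no numbers b_j. In Setting I we always have Σ_j b_j = Δ − q.

The DAG contains v₁, the events of Y, and the following parts:

1. for each e ∈ E, a path v₁ = e₀, e₁, …, e_ℓ through new events, and arcs (e_ℓ, y) for all y ∈ e;
2. for j = 1, …, σ − 1, a *side path* with b_j arcs, leading from v₁ through new events;
3. for each y ∈ Y, an arc (v₁, y).

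The arcs in parts 1 and 2 have duration 1. Those in part 3 have duration λ = (ℓ − 1)α + ℓ + 1.

For (P2), each y ∈ Y has weight ω_y and the last event of each side path has weight Ω. For (P1), the arc (v₁, y) has weight ω_y and every arc of a side path has weight Ω. All other weights are zero.

Shifting a timetable so that v₁ has time 0 preserves robustness and does not increase the cost. After this shift the two objectives agree. Put c₀ = (ℓ + 1 + Σ_j b_j)Ω.

**Lemma 4.** *In both settings, every cover X yields a robust timetable of cost*

$$c_0+\alpha\big((\ell-1)\Omega+\omega(X)\big).\tag{1}$$

*Conversely, from a robust timetable π one can compute in polynomial time a cover X for which (1) is at most f(π).*

*Proof.* Let X be a cover. Schedule v₁ at time 0. Give slack 0 to the side paths and to the arcs (e₀, e₁), and slack α to the arcs (e_{j−1}, e_j) with j ≥ 2. Put π_y = λ + α for y ∈ X and π_y = λ for y ∈ Y∖X. Then every arc entering y ∈ Y has slack α if y ∈ X, and slack 0 otherwise. The cost is (1). To check robustness, let |D| ≤ σ.

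In Setting I, every affected event is of one of three kinds:

- an event of Y that is the head of a delayed arc;
- an event on a side path that contains a delayed arc;
- one of the at most q events of {e₁} ∪ (e∖X), where (e₀, e₁) is delayed.

If D meets the first side path, at most b₁ + (σ − 1)q = Δ events are affected. Otherwise at most σq ≤ Δ are.

In Setting II, e_j is affected only if all j arcs from e₀ to e_j are delayed. If every affected event is the head of a delayed arc, there are at most σ < Δ of them. Otherwise some y ∈ Y is affected through an undelayed arc (e_σ, y). Then e_σ is affected, so D is exactly the path e₀, …, e_σ. This set affects only e₁, …, e_σ and e∖X, that is, at most σ + m − 1 = Δ events.

Conversely, let π be robust, with v₁ at time 0. Every y ∈ Y has π_y ≥ λ. If some side path has total slack at least α, then X = Y satisfies the claim. We may therefore assume that delaying the first arc of any side path affects all its b_j new events.

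Let X = {y ∈ Y : π_y ≥ λ + α}. Then (1) is at most f(π), and it remains to show that X is a cover.

Suppose that e ∩ X = ∅. For every y ∈ e, the path e₀, …, e_ℓ, y has slack less than ℓα. Let j ≥ 0 be the largest index such that e₀, …, e_j has slack at least jα. Then j < ℓ. Delaying the ℓ − j arcs from e_j to e_ℓ affects e_{j+1}, …, e_ℓ and all m events of e. Place the remaining σ − ℓ + j ≤ σ − 1 delays on the first arcs of distinct side paths.

In Setting I this affects 1 + q + (Δ − q) events. In Setting II it affects (σ − j) + m + j events. Both numbers equal Δ + 1, a contradiction. □

**Theorem 1.** *For all fixed Δ > σ ≥ 1, MRS(σ, Δ) is APX-hard and its decision version is strongly NP-complete.*

*Proof.* For membership in NP, guess a set W_D of at most Δ events for each D with |D| ≤ σ. Then solve the linear program that expresses Aff(D) ⊆ W_D for all these D by Lemma 1.

Minimum vertex cover in cubic graphs is APX-hard [1]. A cubic graph on N vertices has 3N/2 edges, so τ ≥ N/2. Use Setting II with α = 1 and unit weights, after adding m − 2 private vertices to each edge. A private vertex in a cover can be replaced by an endpoint of its edge. Hence τ is unchanged, and Ω ≤ 3mN/2 ≤ 3mτ.

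By Lemma 4, the optimal cost is

$$\mathrm{opt}=\tau+(3\sigma-1)\Omega\le(1+9\sigma m)\tau,$$

and every robust π gives a cover X with |X| − τ ≤ f(π) − opt. This is an L-reduction in which all numbers are polynomially bounded. □

For a stronger bound we use the following statement.

> **(H_m)** For every ε > 0, it is NP-hard to approximate minimum-weight vertex cover in m-uniform hypergraphs within m − ε.

Khot and Regev [11] proved (H_m) for all m ≥ 2 under the Unique Games Conjecture. Karthik and Minzer [10] proved it unconditionally for m ≥ 4. The preprint [14] presents a proof of the conjecture, which also covers m = 2, 3. We keep the dependence explicit in these two cases.

**Theorem 2.** *Fix σ and Δ with q = ⌊Δ/σ⌋ ≥ 2. If q ≤ 3, assume the Unique Games Conjecture. Then, for every ε > 0, approximating MRS(σ, Δ) within q − ε is NP-hard.*

*Proof.* Use Setting I with α = ⌈c₀/η⌉ for a constant η > 0. By Lemma 4 and τ ≥ 1, the optimal cost is c₀ + ατ ≤ (1 + η)ατ. A (q − ε)-approximation therefore yields a cover of weight at most (q − ε)(1 + η)τ. For small η the factor is below q − ε/2, and (H_q) applies. □

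### 3.2 Optimal algorithms for Δ ≤ σ

**Lemma 5.** *If Δ < σ, a timetable is robust if and only if |Aff(A)| ≤ Δ.*

*Proof.* The condition is sufficient by monotonicity. If it fails, the critical arcs of the first Δ + 1 events of Aff(A) contain the critical chains of these events. Delaying these Δ + 1 ≤ σ arcs affects all of them. □

*Remark 1.* Lemma 4 of [4] states that, for Δ < σ, robustness requires slack at least α on every arc. That condition is sufficient, but for Δ ≥ 1 it is not necessary. On a path with two arcs of slacks α and 0, only the last event can ever be affected.

Now let Δ = σ. Call an event z *passive* if some path P ending in z satisfies

$$|P|\le\sigma+1\quad\text{and}\quad s(P)<\alpha(|P|-1).\tag{2}$$

Let A_z be the set of arcs that do not enter z.

**Lemma 6.** *Let Δ = σ. A timetable is robust if and only if |Aff(A_z)| ≤ σ for every passive event z. A robust timetable has at most σ passive events.*

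*Proof.* Suppose that π is not robust. The trees of Lemma 2 have σ + 1 arcs and at most σ delays, so the tree arc entering some event z is not delayed. Then P_z satisfies (2), and z is passive. All delays of the trees lie in A_z, so |Aff(A_z)| ≥ σ + 1.

Conversely, let z be passive with |Aff(A_z)| ≥ σ + 1. Choose a path P ending in z that satisfies (2) and has as few arcs as possible. Every proper nonempty prefix Q of P has s(Q) < α|Q|, since otherwise the rest of P would satisfy (2). Hence delaying all arcs of P except the last affects the heads of all arcs of P.

Extend this set of heads to a set W of exactly σ + 1 events by adding events of Aff(A_z) in topological order. Let D consist of all arcs entering W∖{z}. Then D affects the heads of P. For an added event y, all heads on its critical chain for A_z lie in W. The arcs of A_z on that chain therefore belong to D, and so D affects y.

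Thus W ⊆ Aff(D). Now choose critical arcs with respect to D. At most σ of them belong to D, one for each event of W∖{z}, and these affect all of W. So π is not robust.

Finally, let π be robust and let z be its last passive event, if there is one. On a path satisfying (2), all arcs except possibly the last lie in A_z. Hence every passive event belongs to Aff(A_z), which has at most σ elements. □

**Theorem 3.** *For all fixed σ ≥ 1 and 0 ≤ Δ ≤ σ, MRS(σ, Δ) is solvable in polynomial time.*

*Proof.* If Δ < σ, enumerate the sets W with |W| ≤ Δ and impose Aff(A) ⊆ W.

If Δ = σ, enumerate the sets Z with |Z| ≤ σ, together with sets W_z of size at most σ for z ∈ Z. Impose Aff(A_z) ⊆ W_z for each z ∈ Z. Also impose s(P) ≥ α(|P| − 1) for every path with at most σ + 1 arcs that ends outside Z.

In both cases there are polynomially many choices. By Lemma 1, each defines a polyhedron of timetables with polynomially many inequalities. By Lemmata 5 and 6, the union of these polyhedra is exactly the set of robust timetables. We minimize f over each of them and return the best solution. □

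**Corollary 1.** *Unless P = NP, for fixed σ ≥ 1 and Δ ≥ 0 the problem MRS(σ, Δ) is polynomially solvable if and only if Δ ≤ σ.*

## 4 Robust algorithms on an arbitrary DAG

### 4.1 A robust algorithm for σ = 1

**Theorem 4.** *MRS(1, Δ) has a Δ-approximation for every Δ ≥ 1, even if Δ is part of the input.*

*Proof.* For an arc a = (u, v) and a proper descendant y of v, let P_{a,y} be a path of maximum duration that starts with a and ends in y. In every timetable it has minimum slack among such paths. Hence {a} affects y exactly when s(P_{a,y}) < α.

Minimize f over the timetables that satisfy

$$\sum_{y\in Y}s(P_{a,y})\ge\alpha\tag{3}$$

for every arc a = (u, v) and every set Y of Δ proper descendants of v. These inequalities can be separated by sorting, so an optimum x can be computed in polynomial time [8].

Every robust timetable satisfies (3). Otherwise {a} would affect all of Y, and therefore also v, which makes Δ + 1 events. So f(x) is at most the optimal cost.

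By (3) and Lemma 3, every such Y contains an event that {a} does not affect in the timetable Δx. Thus {a} affects at most Δ − 1 proper descendants of v, and possibly v itself. Hence Δx is robust, and its cost is Δf(x). □

### 4.2 A robust algorithm for arbitrary σ

Fix Δ > σ, so that q ≥ 1, and put ρ = max{q, 5}. Let π\* be an optimal robust timetable. Until the end of Lemma 10, the symbols s, Aff and r_y refer to π\* unless another timetable is named.

We first show that a description of bounded size captures how π\* shares the recovery budget among the delays. From this description we derive one linear inequality for each delay tree that must not be active.

For 1 ≤ k ≤ σ, define

$$\mathcal F_k=\{S\subseteq V: S\subseteq \mathrm{Aff}(D)\text{ for some }D\text{ with }|D|\le k\}.$$

These families are closed under taking subsets, and their members have at most Δ elements. If S ∈ 𝓕_k, S′ ∈ 𝓕_{k′} and k + k′ ≤ σ, then S ∪ S′ ∈ 𝓕_{k+k′}.

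**Definition 3.** A *profile* consists of a set C ⊆ V and a set 𝓗 of triples (K, p, k), with K ⊆ C and integers p ≥ 0 and 1 ≤ k ≤ σ, such that:

- (a) |K| + p ≤ Δ for every (K, p, k) ∈ 𝓗;
- (b) if (K, p, k), (K′, p′, k′) ∈ 𝓗 and k + k′ ≤ σ, then (K ∪ K′, p + p′, k + k′) ∈ 𝓗.

The profile *fits* π\* if (S ∩ C, |S∖C|, k) ∈ 𝓗 for all k and all S ∈ 𝓕_k.

Condition (b) counts affected events outside C as if different delays never affected the same event. The next lemma shows that a bounded set C makes this harmless. Its proof uses a variant of sunflower kernels [7] and the search tree technique known from representative families [13].

**Lemma 7.** *Some profile with |C| ≤ σΔ^{Δ+2} fits π\*.*

*Proof.* Fix 1 ≤ k ≤ σ and 1 ≤ t ≤ Δ, and let 𝓖 consist of the t-element members of 𝓕_k. Call a set K a *kernel* if, for every X ⊆ V with |X| ≤ Δ, some S′ ∈ 𝓖 satisfies K ⊆ S′ and (S′∖K) ∩ X = ∅. Every member of 𝓖 is a kernel.

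Build a search tree with root ∅. A node K is not expanded if it is a kernel or has t elements. Otherwise, choose a set X_K witnessing that K is not a kernel, and give K the children K ∪ {x} for x ∈ X_K∖K. The tree has at most Δ^t leaves, each of size at most t.

Every S ∈ 𝓖 contains a leaf that is a kernel. Indeed, if a node K ⊆ S is not a kernel, then |K| < t and S∖K meets X_K, so a child of K is contained in S.

Let C be the union of all leaves, over all k and t. Then |C| ≤ σΔ^{Δ+2}. Let 𝓗 consist of all triples

$$\Big(\bigcup_{j=1}^h(S_j\cap C),\ \sum_{j=1}^h|S_j\setminus C|,\ \sum_{j=1}^h k_j\Big)\qquad\text{with } h\ge1,\ S_j\in\mathcal F_{k_j},\ \sum_j k_j\le\sigma.$$

Condition (b) and the fitting property are immediate.

To prove (a), we may discard empty sets S_j. For each remaining j, choose a kernel K_j ⊆ S_j ∩ C for the parameters k_j and |S_j|. Start with the list K₁, …, K_h. For j = 1, …, h in turn, replace K_j by a set S′_j ∈ 𝓕_{k_j} such that K_j ⊆ S′_j, |S′_j| = |S_j|, and S′_j∖K_j avoids the union of the current list.

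This is possible because the union always belongs to 𝓕_σ and so has at most Δ elements. Step j enlarges the union by exactly |S_j∖K_j| elements. At the end we obtain

$$\Delta\ \ge\ \Big|\bigcup_jK_j\Big|+\sum_j|S_j\setminus K_j|\ \ge\ \Big|\bigcup_j(S_j\cap C)\Big|+\sum_j|S_j\setminus C|.\qquad\square$$

Fix such a profile. A delay tree T with |V(T)| ≤ Δ + 1 and |D_T| ≤ σ is *forbidden* if

$$(V(T)\cap C,\ |V(T)\setminus C|,\ |D_T|)\notin\mathcal H.$$

There are polynomially many forbidden trees. Since the profile fits π\*, a forbidden tree with k delays satisfies V(T) ∉ 𝓕_k.

**Lemma 8.** *Any timetable in which no forbidden tree is active is robust.*

*Proof.* Otherwise, take the trees of Lemma 2. Their triples all belong to 𝓗. Their event sets are disjoint, so combining the triples by (b) gives a triple with |K| + p = Δ + 1. This contradicts (a). □

The algorithm will enumerate the following information about π\*, which we call the *advice*.

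1. A fitting profile (C, 𝓗) as in Lemma 7.
2. For each v ∈ C∖{v₁}, the set I_v = Aff({a_v}), where a_v is an arc of minimum slack entering v. Note that |I_v| ≤ Δ.
3. For all c, c′ ∈ C, the outcome of comparing π\*_c − π\*_{c′} with each element of

$$\Theta=\{L(P)-L(P')+j\alpha:\ P,P'\text{ paths with at most }\Delta+1\text{ arcs},\ j\in\mathbb Z,\ |j|\le\sigma\}.$$

The set Θ has polynomial size, and a real number has at most 2|Θ| + 1 positions relative to it. As |C| is bounded, there are polynomially many candidates for the advice.

Let T be a forbidden tree with root u and V(T) ∩ C ≠ ∅, and let D′ ⊆ D_T. Item 3 lets us select an event c ∈ V(T) ∩ C that maximizes

$$s(P_c)-\alpha|P_c\cap D'|=\pi^*_c-\pi^*_u-L(P_c)-\alpha|P_c\cap D'|,$$

because π\*_u cancels in every comparison. We call c the *representative* for D′. If this expression is negative for c, it is negative for all of V(T) ∩ C, and D′ affects all these events.

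**Lemma 9.** *For a forbidden tree T with one delay, one can compute from the advice a probability vector μ on V(T) with Σ_y μ_y r_y ≥ 1/q.*

*Proof.* Let a₀ = (u, v) be the delay, and put O = V(T)∖C. Every y with r_y < 1 is affected by {a₀}, and r_v ≤ r_y for all y ∈ V(T). It suffices to find a set Y ⊆ V(T) of at most q events that contains some y with r_y ≥ 1. We then take μ uniform on Y.

If V(T) = {v}, take Y = {v}. Here r_v ≥ 1 because V(T) ∉ 𝓕₁. Otherwise there are three cases.

*Case 1: v ∈ C.* Since I_v ∈ 𝓕₁, there is an event y ∈ V(T)∖I_v. If r_y < 1, replacing a₀ by a_v in P_y would show that y ∈ I_v. So we can take Y = {y}.

*Case 2: v ∉ C and |O| ≥ q + 1.* Let Y consist of any q events of O∖{v}. If r_y < 1 throughout Y, then Y ∪ {v} ∈ 𝓕₁ and (∅, q + 1, 1) ∈ 𝓗. Conditions (b) and (a) then give σ(q + 1) ≤ Δ, contrary to the definition of q.

*Case 3: v ∉ C and |O| ≤ q.* Let Y consist of O∖{v} and, if V(T) meets C, the representative for {a₀}. Then 1 ≤ |Y| ≤ q. If r_y < 1 throughout Y, the same holds throughout V(T). This gives V(T) ∈ 𝓕₁, a contradiction. □

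**Lemma 10.** *For a forbidden tree T with k ≥ 2 delays, one can compute from the advice a probability vector μ on V(T) with Σ_y μ_y r_y ≥ 1/5.*

*Proof.* Define the *level* of a delay with head y to be k_y. Let D₁ be the set of delays of odd level. For each delay of even level, put the preceding delay on its root path into a set D₂.

Write d₁ = |D₁| and d₂ = k − d₁. Since k ≥ 2, some delay has level 2. Thus a₀ ∈ D₂ ⊆ D₁ and 1 ≤ |D₂| ≤ d₂. For every y ∈ V(T),

$$|P_y\cap D_1|=\lceil k_y/2\rceil\ge k_y/2,\qquad |P_y\cap D_2|\ge\max\{1,\lfloor k_y/2\rfloor\}\ge k_y/3.\tag{4}$$

Put K = V(T) ∩ C, O = V(T)∖C and n = |O|. If K ≠ ∅, let c be the representative for D₁. By (4),

$$r_c<1/2\quad\Longrightarrow\quad K\subseteq\mathrm{Aff}(D_1).\tag{5}$$

If n = 0, then K = V(T) ∉ 𝓕_k. So r_c ≥ 1/2, and we put all the mass on c. From now on, assume n ≥ 1.

Let g be the largest p ≤ n with (∅, p, d₂) ∈ 𝓗. It exists because p = 0 qualifies. Put γ = g/n, a number determined by the advice. For the analysis, define

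$$\nu_j=\frac{|O\cap\mathrm{Aff}(D_j)|}{n}\quad(j=1,2),\qquad \bar r=\frac1n\sum_{y\in O}r_y.$$

We have ν₂ ≤ ν₁ because D₂ ⊆ D₁, and ν₂ ≤ γ because the profile fits π\*. By (4), an event not affected by D₂ has r_y ≥ 1/3, and an event not affected by D₁ has r_y ≥ 1/2. Consequently,

$$\bar r\ \ge\ \frac{1-\nu_1}{6}+\frac{1-\nu_2}{3}\ \ge\ \frac{1-\gamma}{3}.\tag{6}$$

Suppose that K ⊆ Aff(D₁). If D₁ affected at least n − g events of O, then K together with exactly n − g of them would belong to 𝓕_{d₁}. This would give (K, n − g, d₁) ∈ 𝓗. Combining this triple with (∅, g, d₂) would give (K, n, k) ∈ 𝓗, although T is forbidden. Hence 1 − ν₁ > γ, and so 1 − ν₂ ≥ max{γ, 1 − γ}. With the first inequality of (6), we have shown that

$$K\subseteq\mathrm{Aff}(D_1)\quad\Longrightarrow\quad\bar r\ \ge\ \frac\gamma6+\frac{\max\{\gamma,1-\gamma\}}3\ \ge\ \max\Big\{\frac14,\frac\gamma2\Big\}.\tag{7}$$

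If K = ∅, the uniform distribution on O works by (7). Otherwise, put mass 2γ/5 on c and spread the rest uniformly over O.

If r_c ≥ 1/2, then (6) and 1 − 2γ/5 ≥ 3/5 give

$$\sum_y\mu_yr_y\ \ge\ \frac\gamma5+\frac35\cdot\frac{1-\gamma}3=\frac15.$$

If r_c < 1/2, then (5) and (7) give

$$\sum_y\mu_yr_y\ \ge\ \Big(1-\frac{2\gamma}5\Big)\max\Big\{\frac14,\frac\gamma2\Big\}.$$

For γ ≤ 1/2 this is at least (4/5)(1/4) = 1/5. On [1/2, 1] it is increasing in γ, so it is at least 1/5 there too. □

> **ALGORITHM Stretch**
>
> INPUT: An instance of MRS(σ, Δ) with Δ > σ.
>
> 1. For each candidate advice:
>    - Construct a vector μ^T for every forbidden tree T as in Lemmata 9 and 10. Discard the candidate if a construction cannot be carried out.
>    - Compute a timetable x that minimizes f subject to Σ_y μ^T_y r_y(x) ≥ 1/ρ for all forbidden T.
>    - Keep ρx if it is robust.
> 2. Return the cheapest timetable kept.

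**Theorem 5.** *For all fixed σ ≥ 1 and Δ ≥ 0, MRS(σ, Δ) has a max{⌊Δ/σ⌋, 5}-approximation.*

*Proof.* For Δ ≤ σ use Theorem 3. Otherwise run Stretch.

There are polynomially many candidates. Each r_y(x) is affine in x, so each candidate leads to a linear program of polynomial size. The program is feasible, since any timetable with all slacks at least α satisfies it. Robustness can be tested by enumerating the sets D with |D| ≤ σ. Thus the running time is polynomial, and only robust timetables are kept.

Consider the correct advice. By Lemmata 9 and 10, π\* is feasible for its linear program, so f(x) ≤ f(π\*). Every forbidden tree contains an event y with r_y(x) ≥ 1/ρ, and Lemma 3 gives r_y(ρx) ≥ 1. Hence no forbidden tree is active in ρx. By Lemma 8, ρx is robust and is kept. Its cost is at most ρf(π\*). □

Theorems 2, 4 and 5 give the following result.

**Corollary 2.** *Assume P ≠ NP and fix σ, Δ ≥ 1. The best constant approximation factor for MRS(σ, Δ) is exactly ⌊Δ/σ⌋ if Δ ≥ 5σ. If σ = 1, it is exactly Δ, where for Δ ∈ {2, 3} the lower bound uses the Unique Games Conjecture.*

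## 5 Conclusions

For fixed parameters, robust timetabling with a limited number of postponed events is NP-hard when the recovery budget Δ exceeds the number σ of delays, and polynomially solvable otherwise. In the ranges of Corollary 2, the best possible approximation factor is the budget per delay, rounded down.

Two questions remain. For σ ≥ 2 and σ < Δ < 5σ, we have a 5-approximation and the lower bounds of Theorems 1 and 2, but not the exact threshold. Moreover, the exponent in the running time of Stretch grows very quickly with Δ. We do not know whether a factor of order Δ/σ can be achieved for several delays when Δ is part of the input.
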